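# Lag-uniform rates for recursive density estimates under (α, β)-mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an (α, β)-mixing process must mix for the recursive kernel estimator of the density of $(X_{j+i_1},\dots,X_{j+i_d})$ to keep the independent-data rate uniformly in the lags. The kernel is a compactly supported product, the bandwidth is a power of $n$, and the density and its marginals are bounded. Let $0<\alpha<1$ and $b=1/\min(\alpha,\beta)$. For ρ-mixing with any $d\ge2$, and for general $\alpha$ with $d\ge1+2b$, the critical polynomial exponent is $(d-1)/(b+e_{d-1})$, where $e_k$ is the mean word length of the Tunstall code with $k$ words for the source $(\alpha,\beta)$. At this exponent the mean square and almost sure rates hold uniformly in the lags, up to a factor $n^\varepsilon$. Below it the mean square rate can fail by a power of $n$, and for small bandwidths so can consistency, even when the estimated densities are uniform.

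*recursive density estimate * (α, β)-mixing * uniformity in the lags * Tunstall code*

## 1. Introduction

Let $\{X_j\}$ be a real-valued stationary process. Following Robinson (1983) and Masry (1989), Cai (1991) studied estimators of the density of $(X_{j+i_1},\dots,X_{j+i_d})$ and of the associated conditional densities. He showed that a logarithmic (α, β)-mixing rate gives almost the independent-data rate of convergence.

The lags in these results are arbitrary but fixed. The proofs treat the lagged vectors as a new mixing sequence, which gives no information at distances below $i_d-i_1$. A long-horizon forecast density, or a delay vector whose delay grows with the sample, needs bounds that do not depend on the lags. We ask which mixing rate provides them.

Later work on kernel estimators also imposes its mixing conditions on the sequence of vectors being smoothed; see Hansen (2008), Zhao and Lin (2013), and Dedecker and Merlevède (2017). Growing lags have been treated for autocovariances under physical dependence (Xiao and Wu, 2014), and for sums of a fixed function along nonconventional times (Kifer and Varadhan, 2014). Lag-free bounds follow from the moment inequalities for interlaced ρ-mixing (Utev and Peligrad, 2003), but ρ-mixing does not imply that condition (Bradley, 2001). We know of no earlier determination of the rate required for density estimation.

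A logarithmic rate turns out to be insufficient. For ρ-mixing the critical polynomial exponents in dimensions $d=2,3,4,5,6,\dots$ are
$$\tfrac12,\ \tfrac23,\ \tfrac67,\ 1,\ \tfrac{20}{17},\ \dots,$$
and they tend to infinity. For the other pairs (α, β) with $0<\alpha<1$ we find the exponent in all sufficiently high dimensions. The obstruction is a rare stretch of time in which the visits to a small set repeat at all $d$ lags. The sharpest bound on its probability comes from applying the mixing inequality along an optimal binary tree, and this is the tree of Tunstall (1967).

Section 2 states the results, three lemmas, and the variance inequality on which the upper bounds rest. Section 3 contains the proofs.

## 2. Main results

Fix $0<\alpha<1$ and $\beta=1-\alpha$. Let $\mathscr F_i^k=\sigma(X_j:i\le j\le k)$. Let $\lambda(n)$ be the least constant such that
$$|E\xi\eta-E\xi E\eta|\le\lambda(n)\|\xi\|_{1/\alpha}\|\eta\|_{1/\beta}$$
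for all $k$, all $\mathscr F_1^k$-measurable $\xi$ and all $\mathscr F_{k+n}^\infty$-measurable $\eta$. For $\alpha=\beta$ this is the maximal correlation coefficient $\rho(n)$.

Let $K$ be a bounded probability density that vanishes outside $[-1,1]$ and is bounded away from zero near the origin. Let $d\ge2$ and $h_n=n^{-\theta}$, where $0<\theta<1/d$. For lags $I=(i_1<\dots<i_d)$, the density $f_I$ of $(X_{j+i_1},\dots,X_{j+i_d})$ is estimated by
$$\hat f_{n,I}(x)=\frac1n\sum_{j=1}^n h_j^{-d}\prod_{r=1}^dK\Big(\frac{x_r-X_{j+i_r}}{h_j}\Big).\tag{2.1}$$
Thus $n$ counts the observed vectors. Call $I$ *$M$-regular* ($M\ge1$) if $f_I$ and all its marginals are bounded by $M$. Nothing is assumed about other joint densities.

Put $b=1/\min(\alpha,\beta)$ and
$$e_1=0,\qquad e_k=1+\max_{0<i<k}(\alpha e_i+\beta e_{k-i}),\qquad a_d=\frac{d-1}{b+e_{d-1}}.\tag{2.2}$$
The number $e_k$ is the mean word length of the Tunstall code with $k$ words. The upper bounds use the conditions
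$$\alpha=\beta\quad\text{or}\quad d\ge1+2b,\tag{2.3}$$
$$\lambda(n)\le\Lambda n^{-a_d},\qquad n\ge1.\tag{2.4}$$
Letters $C,c$ denote positive constants that may change from line to line.

### 2.1. Joint density estimators

**Theorem 2.1.** (a) *Assume (2.3) and (2.4). For every $\varepsilon>0$ there is $C=C(\alpha,d,\Lambda,M,K,\theta,\varepsilon)$ such that, for all $x$ and all $M$-regular $I$,*
$$E\sup_{n\ge1}\ n^{1-\varepsilon}h_n^d\big(\hat f_{n,I}(x)-E\hat f_{n,I}(x)\big)^2\le C.\tag{2.5}$$

(b) *Let $0<\alpha<1$ and $d\ge2$ be arbitrary, and let $0<a<a_d$. There are a stationary process with $\lambda(n)=O(n^{-a})$, a number $\kappa>0$, sample sizes $n_k\to\infty$, and lags $I_k=(\ell_k,2\ell_k,\dots,d\ell_k)$ with $\ell_k=o(n_k)$, such that every $f_{I_k}$ is the uniform density on $[-\frac12,\frac12)^d$ and*
$$\operatorname{Var}\hat f_{n_k,I_k}(0)\ge n_k^{\kappa}\big/(n_kh_{n_k}^d).\tag{2.6}$$
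*If $1/\theta-d<\min\{1,(a_d-a)/(1+a)\}$, they can be chosen so that also*
$$\liminf_{k\to\infty}P\{\hat f_{n_k,I_k}(0)\ge2\}>0.\tag{2.7}$$

**Remark 2.1.** In (b) the $d$ coordinates are independent and uniform, and the bias is $O(1/n)$. The failure is therefore purely stochastic.

**Remark 2.2.** Let $H=-\alpha\log\alpha-\beta\log\beta$. Since $e_k\sim H^{-1}\log k$ (Jelinek and Schneider, 1972), we have $a_d\sim Hd/\log d$. In particular, no polynomial rate suffices in every dimension.

**Remark 2.3.** For $\alpha\ne\beta$ and $d<1+2b$ we do not determine the critical exponent. Part (b) and Theorem 2.3 below place it between $a_d$ and $a_{d'}$, where $d'=\lceil1+2b\rceil$.

### 2.2. Conditional density estimator

Let $1\le p<d$ and write $x=(x',x'')$ with $x'\in\mathbb R^p$. Let $I'=(i_1,\dots,i_p)$. Estimate $f_I(x''|x')=f_I(x)/f_{I'}(x')$ by $\hat f_{n,I}(x''|x')=\hat f_{n,I}(x)/\hat f_{n,I'}(x')$, using the same bandwidths in both terms and the convention $0/0=0$.

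**Theorem 2.2.** *Assume (2.3) and (2.4). Let $K$ be symmetric, $\theta=1/(4+d)$ and $0<\varepsilon<2\theta$. Suppose that $I$ is $M$-regular, that $f_I$ and $f_{I'}$ have continuous second partial derivatives bounded by $M$, and that $f_{I'}(x')\ge1/M$. Then*
$$P\Big\{\sup_{n\ge N}n^{2/(4+d)-\varepsilon}\big|\hat f_{n,I}(x''|x')-f_I(x''|x')\big|>1\Big\}\le CN^{-\varepsilon},$$
*where $C$ does not depend on $I$, $x$ or $N$.*

We need three lemmas.

**Lemma 2.1.** *Let $\xi$ and $\eta$ be random vectors in $\mathbb R^m$, measurable for $\mathscr F_1^k$ and $\mathscr F_{k+n}^\infty$ respectively. Then $|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|$ is at most each of*
$$C_\alpha\lambda(n)\big\||\xi|\big\|_{1/\alpha}\big\||\eta|\big\|_{1/\beta},\qquad\rho(n)\big\||\xi|\big\|_2\big\||\eta|\big\|_2 .$$
*Moreover, $\rho(n)\le4\lambda(n)^{1/(2\max(\alpha,\beta))}$.*

**Proof.** For the first bound we use the Marcinkiewicz–Zygmund device. Apply the definition of $\lambda$ to $\langle z,\xi\rangle$ and $\langle z,\eta\rangle$, average over a standard Gaussian vector $z$, and use Hölder's inequality. The second bound follows coordinatewise from the Cauchy–Schwarz inequality. The last assertion is due to Bradley and Bryc (1985); see Cai (1991, Lemma 2.2). □

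**Lemma 2.2.** *Let $W_1,\dots,W_k$ be events determined by the process on successive time intervals, at distance at least $\ell$ from each other. If $P(W_i)\le w$ for all $i$, then*
$$P(W_1\cap\dots\cap W_k)\le w\,(w+\lambda(\ell))^{e_k}.$$

**Proof.** Split the list at an index attaining the maximum in (2.2). Let $w_1,w_2\le w$ be the probabilities of the two intersections. The whole intersection has probability at most
$$w_1w_2+\lambda(\ell)w_1^\alpha w_2^\beta\le(w+\lambda(\ell))w_1^\alpha w_2^\beta.$$
Now use induction on $k$. □

**Lemma 2.3.** *The sequence $e_k$ is increasing, concave and unbounded. Put $A_k=a_d(b+e_k)$. Then $A_k\ge k$ for $1\le k\le d-1$. If $d\ge1+2b$, then $a_d\ge1$ and*
$$A_k\ge k+b/2\qquad\text{for }1\le k\le(d-1)/2.$$

**Proof.** Give the root of the infinite binary tree weight 1, and give the children of a node of weight $w$ the weights $\alpha w$ and $\beta w$. By (2.2), $e_k$ is the largest total weight of the internal nodes of a full binary tree with $k$ leaves. Weights decrease along branches, so $e_k$ is the sum of the $k-1$ largest weights. Its increments are thus positive, nonincreasing and at most 1. Also $e_{2k}\ge e_k+1$. With $A_0=0$ the sequence $A_k$ is concave, and $A_{d-1}=d-1$. Hence $A_k\ge k$ for $k\le d-1$.

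Now let $m=d-1\ge2b$ and $z=2b/m$. The inequality $\alpha\log i+\beta\log(k-i)\le\log k-H$ gives $e_k\le H^{-1}\log k$ by induction. Moreover,
$$bH=\log b+(b-1)\log\frac b{b-1}\ge\log2b.$$
Since $(\log y)/y$ decreases for $y\ge4$, we obtain $e_m\le m/2$. Therefore
$$a_d\ge2/(1+z)\ge1+(1-z)/2.$$
It follows that $A_1\ge b\ge1+b/2$ and $A_2-2\ge b-z=b(m-2)/m$. For $2\le k\le m/2$, concavity gives $A_k-k\ge b(m-k)/m\ge b/2$. □

The main tool is the following inequality, which does not require stationarity.

**Theorem 2.3.** *Assume (2.3) and (2.4). Let $1\le s\le d$, $i_1<\dots<i_s$ and $0<h\le1$, and let $J$ be an interval of integers. For $j\in J$ and $r\le s$, let $Y_{j,r}$ be a function of $X_{j+i_r}$ with $|Y_{j,r}|\le1$. Suppose that*
$$P\{Y_{j,r}\ne0\text{ for all }r\in S\}\le h^{|S|},\qquad j\in J,\ S\subset\{1,\dots,s\}.$$
*Then, for every $\varepsilon>0$,*
$$\operatorname{Var}\Big(\sum_{j\in J}\prod_{r=1}^sY_{j,r}\Big)\le C(\alpha,d,\Lambda,\varepsilon)\,|J|\,h^s\,(|J|/h)^\varepsilon.$$

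## 3. Proofs

**Proof of Theorem 2.3.** We use induction on $s$ and a recursion over scales. The recursion separates a few exceptional blocks from many, as in the broad–narrow argument of Bourgain and Guth (2011).

Reversing time if necessary, assume $\alpha\ge\beta$, so that $b=1/\beta$. Write $a=a_d$. By (2.3), one of the following holds:

- (A) $d\ge1+2b$;
- (B) $b=2$, and $d=2,3,4$ with $a=\frac12,\frac23,\frac67$ respectively.

In both cases $a\ge\frac12$, $A_1\ge b-1$ and $\rho(n)\le Cn^{-1/2}$.

Fix $0<\tau<\frac12$, and let $L\ge2d$ be an integer to be chosen later. Pad $J$ with zero variables so that its length is a power of $L$, and partition it $L$-adically. Put $Y_j=\prod_rY_{j,r}$. Let $v(n)$ be the largest variance of $\sum Y_j$ over a partition interval of length $n$. Always
$$v(n)\le L^2v(n/L),\qquad v(1)\le h^s.\tag{3.1}$$

Put $\ell=n/L$ and $R=n^\tau$. Call the scale $n$ *clean* if no gap $i_{r+1}-i_r$ lies in $(\ell/d,2n)$. Each gap spoils at most two scales.

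In Steps 1 and 2 we fix a partition interval of clean length $n\ge\max(n_0,h^{-\tau})$. Here $n_0=n_0(\alpha,d,\Lambda,\tau,L)$ is so large that $R\ge4$, $\lambda(\ell)\le1/R$ and $L\rho(\ell)\le1$. We write $F\lesssim G$ for $F\le CR^cG$, where $c$ depends only on $\alpha$ and $d$, while $C$ may also depend on $\Lambda,\tau,L$.

Call the indices $r$ *rows*. The gaps of size at least $2n$ divide the rows into *clusters*. Lags within one cluster differ by less than $\ell$.

Cut the interval into $L$ blocks of length $\ell$, and treat the three residue classes of blocks modulo 3 separately. From now on all blocks belong to one class, so they are more than $2\ell$ apart. For a nonempty set $S$ of rows put
$$\chi_{j,S}=1\{Y_{j,r}\neq0\text{ for all }r\in S\},\qquad Z_S(B)=\sum_{j\in B}\chi_{j,S},\qquad\mu_S=nh^{|S|}.$$
Round $Z_S(B)$ down to $T_S(B)\in\{0,1,R,R^2,\dots\}$, so that $T_S\le Z_S\le RT_S$. The list $(T_S(B))_S$ is the *type* of $B$. The number of types is bounded in terms of $d$ and $\tau$.

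*Step 1. There is $N=N(\alpha,d,\tau)$ with the following property. If a type satisfies $T_S>R^{2d}\mu_S$ for some $S$, then the probability $\pi$ that $N$ given blocks all have this type satisfies*
$$T_S^2\,\pi\lesssim\mu_S.\tag{3.2}$$

Put $r=|S|$ and $u=n/T_S\in[1,n]$. Then $uh^r<R^{-2d}$, and (3.2) reads
$$n\pi\lesssim u^2h^r.\tag{3.3}$$
For $1\le m<d$ put
$$w_m=\big[n^{-2a}\,u\,(uh^{m+1})^{1/m}\big]^{b/2}.$$
Since $h\ge n^{-1/\tau}$, both $w_m$ and $u^2h^r/n$ are at least $n^{-\kappa}$ for some $\kappa=\kappa(\alpha,d,\tau)$. Choose $N'$ with $\tau e_{N'}\ge2\kappa$, and put $N=dN'$. Then
$$(2/R)^{N'}\le(2/R)^{e_{N'}}\le n^{-\kappa}.$$

Suppose first that $T_V>R\mu_V$ for some nonempty $V\subset S$ lying in one cluster. The events $\{Z_V(B)>R\mu_V\}$ have probability at most $1/R$, and their time intervals are at least $\ell$ apart. Lemma 2.2 gives $\pi\le n^{-\kappa}$, and hence (3.3). We may therefore assume that
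$$T_V\le R\mu_V\quad\text{for every nonempty }V\subset S\text{ lying in one cluster.}\tag{3.4}$$
Taking a single row gives $uh\ge1/R$. In particular $r\ge2$.

**Claim.** *Let $W\subset S$ have $m+1\ge2$ rows, and let $uh^{m+1}\le R^{-2d}$. The event that $N'$ given blocks all have the given type is contained in an event of probability $\lesssim w_m$ that depends only on the rows $W$ in those blocks.*

Define $\zeta$ by $R^2uh\zeta^m=1$. Then
$$h/\zeta=(R^2uh^{m+1})^{1/m}\le R^{-2}.$$
Build up $W$ by adding its nonempty intersections with the clusters, from left to right. By (3.4), the first set $U$ obtained satisfies $T_U<R^2nh\zeta^{|U|-1}$. The last set, $W$, violates this inequality, because $T_W\ge T_S=R^2nh\zeta^m$. So at some stage $U$ satisfies the inequality and the next set $U\cup V$ does not. With $T=T_{U\cup V}\ge T_S$, this gives
$$T_Uh^{|V|}\le T(h/\zeta)^{|V|}\le Th/\zeta\le T/R^2.\tag{3.5}$$

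Let $G_i$ be the event that each of the first $i$ given blocks satisfies
$$Z_{U\cup V}\ge T,\qquad Z_U\le RT_U,\qquad Z_V\le R^2\mu_V.$$
Put $q_i=P(G_i)$, with $q_0=1$. Let $B$ be the next block, and set
$$\xi=\big(1_{G_i}1\{Z_U(B)\le RT_U\}\chi_{j,U}\big)_{j\in B},\qquad\eta=\big(1\{Z_V(B)\le R^2\mu_V\}\chi_{j,V}\big)_{j\in B}.$$
The vector $\xi$ involves the rows $U$, and the rows $V$ only in earlier blocks. So its times precede those of $\eta$ by at least $\ell$. Furthermore,
$$\langle\xi,\eta\rangle\ge T1_{G_{i+1}},\qquad\langle E\xi,E\eta\rangle\le RT_Uh^{|V|}q_i,$$
$$|\xi|^2\le RT_U1_{G_i},\qquad|\eta|^2\le R^2\mu_V.$$
Lemma 2.1 and (3.5) give
$$q_{i+1}\le q_i/R+\gamma q_i^\alpha,\qquad\gamma=C_\alpha\lambda(\ell)R^{3/2}(uh/\zeta)^{1/2}.$$
For every $q\ge0$ we have $\gamma q^\alpha\le q/R+R^{b-1}\gamma^b$. Hence
$$q_{N'}\le(2/R)^{N'}+2R^{b-1}\gamma^b\lesssim w_m.$$
The event $G_{N'}$ proves the claim.

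Now let $m\ge1$ be the least integer with $uh^{m+1}\le R^{-2d}$. Then $m\le r-1$ and $u\gtrsim h^{-m}$. Put $k=\lfloor(r-1)/m\rfloor$.

Choose $k$ successive windows in $S$, each of $m+1$ consecutive rows of $S$, so that the last row of one window is the first row of the next. Assign to them $k$ successive groups of $N'$ of the given blocks. Although adjacent windows share a row, the later window uses later blocks. So the $k$ events from the claim occupy successive time intervals at least $\ell$ apart. By Lemma 2.2,
$$\pi\lesssim w_m(w_m+n^{-a})^{e_k}.\tag{3.6}$$
Note that $w_m\le(n^{-2a}u)^{b/2}$. This is at most 1 in both cases, and at most $n^{-a}$ in case (A).

*Suppose $m=1$.* Then $h^{-1}/R\le u\le h^{-2}$, $k=r-1$ and $w_1=(n^{-a}uh)^b$. With $A=A_{r-1}\ge1$,
$$\frac{n\,w_1n^{-ae_k}}{u^2h^r}\le u^{b-1-A}h^{b-r}.$$
The right side is monotone in $u$. At $u=h^{-1}$ it equals $h^{A+1-r}$, and at $u=h^{-2}$ it equals $h^{(A+1-r)+(A+1-b)}$. Both values are at most 1 by Lemma 2.3. This proves (3.3) in case (A), and also when $r=2$.

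In case (B) with $r=3$ or $4$, the other term in (3.6) is $\lesssim w_1^2$. Here
$$nw_1^2/(u^2h^r)\le u^{3-4a}h^{4-r}\le1,$$
because $a\ge\frac23$ when $r=3$, $a=\frac67$ when $r=4$, and $1\le u\le h^{-2}$.

*Suppose $m\ge2$, in case (A).* Then $k\le(d-1)/2$ and $m(k+1)\ge r$. By (3.6) and Lemma 2.3,
$$n\pi\lesssim n^{1-A_k}u^{b/2}\le u^{1-k}\lesssim u^2h^{m(k+1)}\le u^2h^r.$$

*Suppose $m\ge2$, in case (B).* Apply the claim with $W=S$. It gives
$$\frac{n\pi}{u^2h^r}\lesssim u^{-2a+1/(r-1)}\,h^{-r(r-2)/(r-1)}.$$
The right side is at most $u^{-5/6}h^{-3/2}$ for $r=3$, and equals $u^{-29/21}h^{-8/3}$ for $r=4$. Both are $\lesssim1$, since $u\gtrsim h^{-2}$. Step 1 is complete.

*Step 2. With $\mu=nh^s$ and a constant $C_1$ independent of $L$,*
$$v(n)\le C_1Lv(\ell)+CR^c\mu.\tag{3.7}$$

Put $F_B=\sum_{j\in B}Y_j$, and let $Z$ and $T$ refer to the set of all rows. If there is only one cluster, the $F_B$ are at least $\ell$ apart in time. Their sum then has variance at most $Lv(\ell)(1+L\rho(\ell))$, which gives (3.7). This covers $s=1$. Assume from now on that there are at least two clusters.

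We use the following observation. Let $\mathscr T$ be a set of types and let $D_B$ be random variables. Suppose that for each type in $\mathscr T$ there is a number $y$ such that

- $|D_B|\le y$ whenever $B$ has that type, and
- $y^2\pi\lesssim\mu$ for every choice of $N$ blocks.

Then
$$E\Big(\sum_{B\text{ of type in }\mathscr T}D_B\Big)^2\le C_1\sum_BED_B^2+CR^c\mu.\tag{3.8}$$
Indeed, it suffices to treat one type. If fewer than $N$ blocks have it, the square is at most $N\sum_BD_B^2$. Otherwise the square is at most $L^2y^2$, and this happens with probability at most $L^N\max\pi$.

*Let $\mu\le1$.* By Step 1, (3.8) applies to $D_B=F_B$ and $\mathscr T=\{T>R^{2d}\}$, with $y=RT$. Moreover $EF_B^2\le v(\ell)+\mu$. On the other blocks $F_B^2\le R^{2d+1}Z(B)$, and the latter has expectation $\lesssim\mu$. This proves (3.7).

*Let $\mu>1$.* Let $V$ be the last cluster and $U$ the set of remaining rows. Factor $Y_j=Y_j'Y_j''$ accordingly, and write $F_B=D_B+F_B'$, where
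$$D_B=\sum_{j\in B}Y_j'(Y_j''-EY_j''),\qquad F_B'=\sum_{j\in B}Y_j'\,EY_j''.$$
We have $|EY_j''|\le h^{|V|}$ and $(n/h)^{\tau^2/2}\le R$. The induction hypothesis therefore shows that any sum of the $F_B'$ has variance $\lesssim h^{2|V|}\mu_U\le\mu$. Also
$$|ED_B|\le\ell\rho(\ell)h^{s/2}\lesssim\mu^{1/2}.$$
Hence $ED_B^2\le2v(\ell)+CR^c\mu$.

Take $\mathscr T=\{T_U>R^{2d}\mu_U\}$. On these types $|D_B|\le y:=RT+RT_Uh^{|V|}$. If $T>R^{2d}\mu$, then $T^2\pi\lesssim\mu$ by Step 1; otherwise $T\le T_Uh^{|V|}$. Step 1 for $U$ gives $T_U^2h^{2|V|}\pi\lesssim\mu$. So (3.8) applies.

It remains to treat $D_B^0=D_B1\{T_U(B)\le R^{2d}\mu_U\}$. If $B'$ precedes $B$, then $D_{B'}^0D_B^0=\langle\xi,\eta\rangle$, where
$$\xi=\big(D^0_{B'}1\{T_U(B)\le R^{2d}\mu_U\}Y_j'\big)_{j\in B},\qquad\eta=(Y_j''-EY_j'')_{j\in B}.$$
These vectors are again at least $\ell$ apart in time, and $E\eta=0$. By Lemma 2.1,
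$$|ED^0_{B'}D^0_B|\le\rho(\ell)\|D_{B'}\|_2\big(R^{2d+1}\mu_U\,\ell h^{|V|}\big)^{1/2}\lesssim\|D_{B'}\|_2\,\mu^{1/2}.$$
Summing and using the arithmetic–geometric mean inequality, we get
$$E\Big(\sum_BD_B^0\Big)^2\le2\sum_BED_B^2+CR^c\mu.$$
This proves (3.7).

*Step 3.* We may take $c\ge1$ in (3.7). Choose $L$ with $L^\tau\ge2C_1$, and put $\tilde v(n)=v(n)/(n^{1+c\tau}h^s)$. By (3.1), $\tilde v(n)\le L\tilde v(n/L)$ and $\tilde v(n)\le n$ at every scale. By (3.7),
$$\tilde v(n)\le\tfrac12\tilde v(n/L)+C$$
at all but at most $2d$ of the scales above $\max(n_0,h^{-\tau})$. Hence $\tilde v(n)\le Ch^{-\tau}$ for all $n$. Since $\tau$ is arbitrary and $c$ does not depend on it, the theorem follows. □

**Proof of Theorem 2.1(a).** For $n\le j<2n$, the $j$th summand of (2.1) can be written as $\|K\|_\infty^dh_{2n}^{-d}\prod_rY_{j,r}$. The $Y_{j,r}$ satisfy the hypotheses of Theorem 2.3 with $h=\min(1,2Mh_n)\ge1/n$. So the sum over any interval $J\subset[n,2n)$ has variance at most $C|J|h_n^{-d}n^{2\varepsilon}$.

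By the Rademacher–Menshov dyadic decomposition, the largest centred partial sum in $[n,2n)$ has second moment at most $Cn^{1+2\varepsilon}h_n^{-d}\log^2(4n)$. Put $S_m=m(\hat f_{m,I}(x)-E\hat f_{m,I}(x))$. Minkowski's inequality over the dyadic blocks gives
$$E\max_{m<2^{k+1}}S_m^2\le C2^{k(1+3\varepsilon)}h_{2^k}^{-d}.$$
Multiplying by $2^{-k(1+4\varepsilon)}h_{2^k}^d$ and summing over $k$ proves (2.5) with $4\varepsilon$ in place of $\varepsilon$. □

**Proof of Theorem 2.1(b).** We follow the familiar scheme of combining independent finitely dependent processes, one for each scale.

*Step 1: one block.* Let $1/g$ and $\ell$ be integers with $\ell g\ge1$ and $\ell g^2$ sufficiently small. A *block* is a word of length $d\ell$ over $\{0,\dots,1/g-1\}$, written as $d$ rows of length $\ell$. Successive entries of a column are thus $\ell$ apart in time. Let $\nu$ and $U$ be the uniform laws of a column and of a block.

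For an interval $S$ of $r\ge2$ rows, define a column law $\nu_S$ as follows. With probability $g$, all entries in $S$ are zero. Otherwise they are independent and uniform on the nonzero letters. The entries outside $S$ are uniform and independent of everything else. Each single entry is then uniform. Put $Q_S=\nu_S^{\otimes\ell}$, and put $Q_S=U$ when $|S|\le1$.

For a small constant $c_1$, define
$$\sigma=(c_1g^{d-1})^{1/(b+e_{d-1})},\qquad\omega_0=\omega_1=1,\qquad\omega_r=\sigma^{b+e_{r-1}}\quad(2\le r\le d).$$
Then $\sigma\le g^{a_d}$ and $\omega_d=c_1g^{d-1}$. By Lemma 2.3, $\omega_r\le c_1^{1/d}g^{r-1}$ for $r\ge2$. Moreover,
$$\omega_r\le\sigma\,\omega_p^\alpha\,\omega_q^\beta\qquad(r\ge2,\ \ p,q\le r,\ \ p+q\le r+1).\tag{3.9}$$
For $p,q\ge2$ this follows from (2.2). Otherwise it follows from $\omega_r^{1/b}\le\sigma$.

Let $\Gamma_j$ be the event that the columns other than $j$ contain at most one zero each, and at most $4d\ell g$ zeros in all. Then $U(\Gamma_j)\ge\frac12$. Let $U_j$ be the uniform law of these columns conditioned on $\Gamma_j$. Define
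$$\Delta_S=\sum_{j=1}^\ell(\nu_S-\nu)_{\text{column }j}\otimes U_j,\qquad Q=U+\sum_{|S|\ge2}\omega_{|S|}(Q_S-U-\Delta_S),$$
where $S$ runs over intervals.

Let $E_j$ be the part of $\Gamma_j$ on which the entries of column $j$ in $S$ all vanish. The events $E_j$ are disjoint. The density of $|\nu_S-\nu|$ with respect to $\nu$ is at most $g^{1-r}$ on columns vanishing throughout $S$. It is at most 1 on other columns containing a zero, and at most $Cg$ on the rest. Therefore
$$|\Delta_S|\le\Big(2g^{1-r}\sum_j1_{E_j}+C\ell g\Big)U.\tag{3.10}$$
So, for small $c_1$, $Q$ is a probability measure with
$$Q\ge\tfrac12U+\sum_{|S|\ge2}\omega_{|S|}Q_S.\tag{3.11}$$

Under $Q$ each column has law $\nu$, because $Q_S-U$ and $\Delta_S$ have the same column marginals. Entries taken from distinct columns are independent and uniform, because the corresponding marginals of $Q_S-U$ and $\Delta_S$ vanish.

Cut the word at any position, possibly at one end. Let $\xi$ and $\eta$ be functions of the parts before and after the cut. We show that
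$$|Q(\xi\eta)-U(\xi\eta)|\le C\sigma\ell g\,\|\xi\|_{L^{1/\alpha}(Q)}\|\eta\|_{L^{1/\beta}(Q)}.\tag{3.12}$$
Normalize both norms to 1, and let the cut lie in row $t$. Put $S^-=S\cap[1,t]$ and $S^+=S\cap[t,d]$.

Before the cut, $Q_S$ has the same marginal as $Q_{S^-}$. After the cut it has the same marginal as $Q_{S^+}$. Hölder's inequality, (3.11) and (3.9) give
$$\omega_rQ_S|\xi\eta|\le2\omega_r\,\omega_{|S^-|}^{-\alpha}\,\omega_{|S^+|}^{-\beta}\le2\sigma.$$
Also $\omega_r(1+C\ell g)U|\xi\eta|\le C\sigma\ell g$. It remains to treat the events $E_j$ in (3.10).

Group the columns by the numbers $p$ and $q=r-p$ of their $S$-entries before and after the cut. There are at most two groups. Let $E_j^-$ and $E_j^+$ be the projections of $E_j$ on the two parts of the word. Within a group, $U(E_j^-)\le g^p$ and $\sum_j1_{E_j^-}\le m_p$, where
$$m_0=\ell,\qquad m_1=4d\ell g+1,\qquad m_p=1\quad(p\ge2).$$
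The same bounds hold for $E_j^+$, with $q$ in place of $p$. The two parts are independent under $U$. Applying Hölder's inequality first to each expectation and then to the sum over the group, we obtain
$$g^{1-r}\sum_jU(|\xi|1_{E_j^-})\,U(|\eta|1_{E_j^+})\le2(g^{1-p}m_p)^\alpha(g^{1-q}m_q)^\beta\le C\ell g\,\omega_p^{-\alpha}\omega_q^{-\beta}.$$
Multiplying by $\omega_r$ and using (3.9) completes the proof of (3.12).

*Step 2: a stationary process.* Mark each integer independently with probability $1/(d\ell)$. Keep a mark if no other mark lies at distance less than $d\ell$. Each integer is a kept mark with probability at least $c/\ell$. Fill the $d\ell$ places following each kept mark with an independent block of law $Q$. Fill all other places with independent uniform letters. The resulting process is stationary and $3d\ell$-dependent.

Consider the cut between times 0 and 1. Let $\bar P$ be the law obtained by making uniform all blocks whose marks lie in $[-2d\ell,2d\ell]$. Under $\bar P$ the past and the future are independent, because they depend on disjoint sets of marks and letters.

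At most five blocks are changed. Change them one at a time, and apply (3.12) conditionally on the marks and on all other letters. By (3.11), each intermediate law is at most $32P$. Hölder's inequality thus gives
$$|E\xi\eta-\bar E\xi\,\bar E\eta|\le C\sigma\ell g\|\xi\|_{1/\alpha}\|\eta\|_{1/\beta}.$$
Applying this also to $(\xi,1)$ and $(1,\eta)$, we get $\lambda(1)\le C\sigma\ell g$. By finite dependence,
$$\lambda(n)\le Cg^{a_d+1}\ell^{1+a}n^{-a},\qquad n\ge1.\tag{3.13}$$

*Step 3: all scales.* Choose $\delta>0$ with
$$\delta\le1/\theta-d,\qquad\delta<\min\{1,(a_d-a)/(1+a)\}.$$
Under the hypothesis of (2.7), take $\delta=1/\theta-d$. Let $K\ge c$ on $[-c_2,c_2]$.

Choose $g_k\downarrow0$ recursively, and put $\gamma_k=g_1\cdots g_k$. Let $n_k$ be the largest integer with $c_2h_{n_k}\ge\gamma_k$. Put $\ell_k=\lceil g_k^{-1-\delta}\rceil$, except that under the hypothesis of (2.7) we put $\ell_k=\lceil C_0n_kg_k^{d-1}\rceil$ for a large constant $C_0$. If $g_k$ decreases fast enough, Step 1 applies at every scale, and
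$$\gamma_{k-1}=g_k^{o(1)},\quad\ell_{k-1}=g_k^{-o(1)},\quad\ell_k=g_k^{-1-\delta+o(1)}=o(n_k),\quad d\ell_{k-1}<\ell_k.$$
Since $a_d+1>(1+\delta)(1+a)$, we may also arrange that the bound (3.13) at scale $k$ is at most $2^{-k}n^{-a}$.

Let $D^{(k)}$ be independent processes from Step 2, with parameters $(g_k,\ell_k)$. Define $X_j\in[-\frac12,\frac12)$ by
$$X_j\equiv\sum_k\gamma_kD_j^{(k)}\pmod1.$$
The coefficient $\lambda$ is subadditive over independent processes. To see this, replace the joint law of past and future by the product of its marginals, one process at a time, and use Hölder's inequality; infinitely many processes are handled by martingale approximation. Hence $X$ satisfies $\lambda(n)\le n^{-a}$.

Let $\Theta$ denote all the marks at all scales, and consider the $d$ times $j+I_k$.

- At scale $k$, they meet each block within a single column.
- At a larger scale, they meet each block in distinct columns.
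- At a smaller scale, they meet each block at most once.

Given $\Theta$, all the digits at these times are therefore independent and uniform. So $f_{I_k}$ is uniform, even conditionally on $\Theta$.

*Step 4: the estimator.* Write $g,\ell,n$ for $g_k,\ell_k,n_k$. Consider the blocks of $D^{(k)}$ contained in $(n/2,n]$. Their number is at most $n/\ell$ and has mean at least $cn/\ell$. Call such a block *special* if at least $\ell g/2$ of its columns vanish entirely. By (3.11) and Chebyshev's inequality, a block is special with probability at least $cg^{d-1}$ when $k$ is large.

Let $K_j$ be the $j$th summand of (2.1) at $x=0$. Suppose that the times $j+I_k$ form a vanishing column of one of these blocks. If the digits of order less than $k$ also vanish at these times, then $K_j\ge c\gamma_k^{-d}$. Given $\Theta$, the latter event has probability $\gamma_{k-1}^d$ and is independent of the block.

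For such a block $B$, let $V_B$ be the sum of $E(K_j\mid\Theta,B)$ over those $j\le n$ for which $j+I_k$ meets $B$. Then $E(V_B\mid\Theta)\le2d\ell$, whereas $V_B\ge c\ell g^{1-d}$ when $B$ is special. The blocks are independent given $\Theta$, so orthogonal projection gives
$$\operatorname{Var}\Big(\sum_{j\le n}K_j\Big)\ge E\sum_B\operatorname{Var}(V_B\mid\Theta)\ge c\,\frac n\ell\,g^{d-1}(\ell g^{1-d})^2=n^{1+\theta\delta+o(1)}h_n^{-d}.$$
After discarding finitely many $k$, this is (2.6) with $\kappa=\theta\delta/2$.

Under the hypothesis of (2.7), $n/\ell$ is of order $g^{1-d}$. So a special block exists with probability bounded away from zero. Condition on $D^{(k)}$ and take the first special block.

Count its vanishing columns at which all lower digits also vanish. The count has mean at least $\ell g\gamma_{k-1}^d/2=g^{-\delta+o(1)}$. Each indicator in it is independent of all but $O(\ell_{k-1})$ of the others. By Chebyshev's inequality, the count exceeds half its mean with probability tending to one. In that event
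$$\hat f_{n,I_k}(0)\ge c\ell g^{1-d}/n\ge cC_0,$$
where $c$ does not depend on $C_0$. Taking $C_0\ge2/c$ proves (2.7). □

**Proof of Theorem 2.2.** By Taylor's formula and the symmetry of $K$, the biases of $\hat f_{n,I}$ and $\hat f_{n,I'}$ are at most $Cn^{-1}\sum_{j\le n}h_j^2\le Cn^{-2\theta}$. The proof of (2.5) applies also to $I'$, by Theorem 2.3 with $s=p$. Since $1-\theta d=4\theta$, the variable
$$W=\sup_{n\ge1}n^{2\theta-\varepsilon/2}\big(|\hat f_{n,I}(x)-f_I(x)|+|\hat f_{n,I'}(x')-f_{I'}(x')|\big)$$
satisfies $EW^2\le C$ uniformly in $I$ and $x$.

Put $c=(4M^3)^{-1}$. Outside an event of probability at most $CN^{-\varepsilon}$ we have $W\le cN^{\varepsilon/2}$. Then, for $n\ge N$, the two errors sum to at most $cn^{-2\theta+\varepsilon}$. In particular $\hat f_{n,I'}(x')\ge1/(2M)$. Since $f_I(x''|x')\le M^2$, the error of the ratio is at most $2M^3cn^{-2\theta+\varepsilon}\le n^{-2\theta+\varepsilon}$. □
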